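# A Short Proof of a Viscosity Convergence Theorem for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Zeng, Huang, and Zhao for a generalized mixed equilibrium problem and a sequence of nonexpansive mappings on a bounded closed convex subset of a Hilbert space. Their hypotheses, which include a monotonicity condition for all pairs of auxiliary parameters, force this subset to be a single point, and every assertion of the theorem follows at once. We also prove convergence directly when that condition is imposed only for equal parameters and the other hypotheses are kept. In that version the subset need not be a point.

## 1. Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $CB(H)$ be the family of nonempty bounded closed subsets of $H$. Let $T:C\to CB(H)$ and $\varphi:C\times C\to\mathbb R$ be given, and let $\Phi:H\times C\times C\to\mathbb R$ be *equilibrium-like*:

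$$\Phi(w,u,v)+\Phi(w,v,u)=0,\quad\forall (w,u,v)\in H\times C\times C.\tag{1.1}$$

The generalized mixed equilibrium problem asks for $u\in C$ and $w\in T(u)$ with

$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in C.\tag{1.2}$$

We write $\Omega$ for the set of all such $u$.

Viscosity approximation goes back to Moudafi [1], and S. Takahashi and W. Takahashi [2] applied it to an equilibrium problem coupled with a fixed point problem. Ceng, Ansari, and Yao [3] treated a generalized equilibrium problem by means of the Fan–KKM lemma and Nadler's theorem [4]. Zeng, Huang, and Zhao [5], using a lemma of Sahu, Wong, and Yao [6], coupled (1.2) with a sequence of nonexpansive mappings $T_n:C\to C$. Given $0<\lambda_n\le b<1$, they use the mappings of Shimoji and Takahashi [7]:

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad S_n=U_{n,1}.\tag{1.3}$$

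The proof of their main result [5, Theorem 3.2], the only proof known to us, estimates successive differences, shows that the iterates are Cauchy, identifies their limit, and ends with a viscosity argument. It draws on the convergence theory of (1.3) and on several lemmas about recursive inequalities.

The aim of this paper is to prove the same theorem without these tools. Its hypothesis (Φ4), combined with (1.1), makes the solution of the auxiliary problem independent of the parameter $r$. Letting $r\to0$ shows that the solution operator is the identity, and then (Φ4) shows that $C$ is a point. This is the whole proof (Theorem 3.2). Since it shows the hypotheses to be degenerate, we add an independent result (Theorem 3.4) in which (Φ4) is required only for equal parameters and $C$ need not be a point.

The closest precedent in spirit is a note of Saeidi [8], who observed that the hypotheses of several other "common element" theorems force a variational inequality to have only one solution. That resolvents approach the identity as $r\to0$ is a classical idea; see [9]. We have not seen the collapse of $C$ itself recorded before.

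## 2. Preliminaries

Let $D$ be the diameter of $C$, let $\mathscr H$ be the Hausdorff metric on $CB(H)$, and let $F(T_n)$ be the fixed point set of $T_n$. The metric projection onto a closed convex set $K$ is denoted by $P_K$.

The following conditions, all taken from [5], are assumed throughout. The function $\varphi$ satisfies:

- (φ1) $\varphi(u,v)+\varphi(v,u)-\varphi(u,u)-\varphi(v,v)\le0$ for all $u,v\in C$;
- (φ2) $\varphi(\cdot,y)$ is convex and upper semicontinuous for each $y\in C$;
- (φ3) $\varphi$ is weakly continuous on $C\times C$.

The function $\Phi$ satisfies (1.1) and:

- (Φ1) $\Phi(w,u,v)$ is upper semicontinuous in $(w,u)$;
- (Φ2) $\Phi(w,u,v)$ is concave in $u$;
- (Φ3) $\Phi(w,u,v)$ is convex in $v$.

A mapping $\eta:C\times C\to H$ satisfies $\|\eta(x,y)\|\le\lambda\|x-y\|$ for some $\lambda>0$, and:

- (η1) $\eta(x,y)=-\eta(y,x)$;
- (η2) $\eta$ is affine in its first variable;
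- (η3) $\eta(y,\cdot)$ is sequentially weak-to-weak continuous for each $y\in C$.

A Fréchet differentiable function $\kappa:C\to\mathbb R$ is $\eta$-strongly convex with constant $\mu>0$, meaning that

$$\kappa(y)-\kappa(x)-\langle\kappa'(x),\eta(y,x)\rangle\ge\frac\mu2\|x-y\|^2,\quad\forall x,y\in C,\tag{2.1}$$

and it satisfies:

- (κ1) $\kappa'$ is sequentially weak-to-norm continuous;
- (κ2) $\kappa'$ is Lipschitz with a constant $\nu>0$ such that $\lambda\nu\le\mu$.

Adding (2.1) to the same inequality with $x$ and $y$ exchanged, and using (η1), gives

$$\langle\kappa'(x)-\kappa'(y),\eta(x,y)\rangle\ge\mu\|x-y\|^2.\tag{2.2}$$

For $x\in C$, $w\in T(x)$, and $r>0$, the auxiliary problem $\mathrm{AP}(x,w,r)$ asks for $u\in C$ with

$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)+\frac1r\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle\ge0,\quad\forall v\in C.\tag{2.3}$$

The statement of the theorem in [5] refers to solutions of (2.3), so it presupposes that they exist. For completeness we verify this by the standard argument (compare [3] and [5, Lemma 2.4]).

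**Lemma 2.1** (Fan [10]). *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $G:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first variable, and be convex in its second. Then some $u\in K$ satisfies $G(u,v)\ge0$ for all $v\in K$.*

**Lemma 2.2.** *Every problem $\mathrm{AP}(x,w,r)$ has a solution.*

*Proof.* Let $G(u,v)$ be the left side of (2.3), and give $C$ the weak topology, in which it is compact. By (1.1) and (η1), $G(u,u)=0$. By (Φ3), (φ2), and (η2), $G(u,\cdot)$ is convex.

The function $\Phi(w,\cdot,v)$ is concave and upper semicontinuous, hence weakly upper semicontinuous. The other terms of $G(\cdot,v)$ are weakly sequentially continuous by (φ3), (κ1), and (η3). Thus the superlevel sets of $G(\cdot,v)$ are weakly sequentially compact. By the Eberlein–Šmulian theorem they are weakly compact, hence weakly closed, and Lemma 2.1 applies. □

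As in [5], choose $w_x\in T(x)$ for each $x\in C$, and let $J_r(x)$ be a solution of $\mathrm{AP}(x,w_x,r)$. This point is written $T_r(x)$ in [5]. It is unique, by part (a) of the next lemma with $r=s$.

The next lemma is not used in the proof of Theorem 3.2. It is needed for Theorem 3.4, and its proof follows the computation in [5, (3.7)–(3.9)].

**Lemma 2.3.** *Let $u$ solve $\mathrm{AP}(x,w,r)$, let $\tilde u$ solve $\mathrm{AP}(y,\tilde w,s)$, and put $\Delta=\Phi(w,u,\tilde u)+\Phi(\tilde w,\tilde u,u)$.*

(a) *If $x=y$ and $w=\tilde w$, then $\|u-\tilde u\|\le D|r-s|/s$.*

(b) *If $r=s$ and $\Delta\le-\gamma\|u-\tilde u\|^2$ with $\gamma>0$, then $\|u-\tilde u\|\le\dfrac{\mu}{\mu+\gamma r}\|x-y\|$.*

*Proof.* Test each problem at the solution of the other, add, and multiply by $r$. By (φ1) and (η1),

$$0\le r\Delta+\Big\langle[\kappa'(u)-\kappa'(\tilde u)]+[\kappa'(y)-\kappa'(x)]+\Big(1-\frac rs\Big)[\kappa'(\tilde u)-\kappa'(y)],\ \eta(\tilde u,u)\Big\rangle .$$

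Apply (2.2) to the first bracket and the Lipschitz bounds to the other two. Since $\lambda\nu\le\mu$, we get

$$\mu\|u-\tilde u\|^2-r\Delta\le\mu\Big(\|x-y\|+\frac{D|r-s|}{s}\Big)\|u-\tilde u\|.\tag{2.4}$$

This gives (b). It also gives (a), where $\Delta=0$ by (1.1). □

## 3. Iterative algorithm and convergence theorems

Let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$, let $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$, and put $\Gamma=\bigcap_{n\ge1}F(T_n)\cap\Omega$.

**Algorithm 3.1** (see [5]). Start from $x_1\in C$ and $w_1\in T(x_1)$. For $n\ge1$, choose $u_n$, $x_{n+1}$, and $w_{n+1}\in T(x_{n+1})$ so that

$$\begin{gathered}
u_n\text{ solves }\mathrm{AP}(x_n,w_n,r_n),\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n(u_n),\\
\|w_{n+1}-w_n\|\le\Big(1+\frac1n\Big)\mathscr H\big(T(x_{n+1}),T(x_n)\big).
\end{gathered}\tag{3.1}$$

These choices are possible by Lemma 2.2 and the definition of $\mathscr H$. The following is [5, Theorem 3.2].

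**Theorem 3.2.** *Assume the conditions of Section 2. Let $T$ be $\mathscr H$-Lipschitz with constant $L$, let $\Gamma\ne\emptyset$, and suppose that:*

- (Φ4) *there is $\gamma>0$ such that, for all $x,y\in C$, $r,s>0$, $w\in T(x)$, and $\tilde w\in T(y)$,*
$$\Phi(w,J_r(x),J_s(y))+\Phi(\tilde w,J_s(y),J_r(x))\le-\gamma\|J_r(x)-J_s(y)\|^2;$$
- (C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (C2) $\liminf r_n>0$ *and* $\sum|r_{n+1}-r_n|<\infty$;
- (C3) $\sum(1-\alpha_n)\varepsilon_n<\infty$, *where* $\varepsilon_n=\sup_{x\in C}\|S_{n+1}(x)-S_n(x)\|$.

*Then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 3.1 converge strongly to a point $x^*\in\Gamma$ with $x^*=P_\Gamma f(x^*)$, and $\{w_n\}$ converges strongly to a point $w^*\in T(x^*)$.*

*Proof.* Fix $x\in C$, and take $y=x$ and $w=\tilde w=w_x$ in (Φ4). The left side vanishes by (1.1), so $J_r(x)=J_s(x)$ for all $r,s>0$. Call this common point $u$. Taking $v=x$ in (2.3) and using (η1) and (2.2), we obtain

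$$\mu\|u-x\|^2\le r\big[\Phi(w_x,u,x)+\varphi(x,u)-\varphi(u,u)\big],\quad\forall r>0.\tag{3.2}$$

The bracket does not depend on $r$, so letting $r\to0$ gives $u=x$. Hence every $J_r$ is the identity, and (2.3) becomes

$$\Phi(w_x,x,y)+\varphi(y,x)-\varphi(x,x)\ge0,\quad\forall x,y\in C.\tag{3.3}$$

Add (3.3) to the same inequality with $x$ and $y$ exchanged. By (φ1) and (Φ4),

$$0\le\Phi(w_x,x,y)+\Phi(w_y,y,x)\le-\gamma\|x-y\|^2,\quad\forall x,y\in C.\tag{3.4}$$

Thus $C$ is a single point $x^*$. Consequently $x_n=u_n=x^*$ for all $n$, $\Gamma=\{x^*\}$, and $P_\Gamma f(x^*)=x^*$. The last line of (3.1) gives $w_{n+1}=w_n$, so $\{w_n\}$ is constant, with value $w_1\in T(x^*)$. □

**Remark 3.3.** The proof uses (Φ4) only with $w=w_x$ and $\tilde w=w_y$. It is therefore valid whether $J_r(x)$ and $J_s(y)$ in (Φ4) are computed from a fixed selection or from the elements $w$ and $\tilde w$ displayed there. It uses neither (C1)–(C3) nor the Lipschitz continuity of $T$. It also shows that, contrary to [5, Remark 3.3], the theorem does not contain the main result of [2].

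The collapse comes from comparing different parameters in (Φ4). We now keep only the case $r=s=r_n$, with the auxiliary solutions computed from $w$ and $\tilde w$, as they are in the proof in [5].

**Theorem 3.4.** *Keep the hypotheses of Theorem 3.2, but replace* (Φ4) *by the following condition:*

- (Φ4)₀ *there is $\gamma>0$ such that, for every $n$, whenever $u$ solves $\mathrm{AP}(x,w,r_n)$ and $\tilde u$ solves $\mathrm{AP}(y,\tilde w,r_n)$,*
$$\Phi(w,u,\tilde u)+\Phi(\tilde w,\tilde u,u)\le-\gamma\|u-\tilde u\|^2.$$

*Then $\Omega$ is a single point, and all conclusions of Theorem 3.2 hold.*

*Proof.* Put $\rho=\inf_n r_n>0$ and $\theta=\max\{\alpha,\mu/(\mu+\gamma\rho)\}<1$. Fix $x^*\in\Gamma$. Downward induction on $k$ in (1.3) shows that each $S_n$ is nonexpansive and fixes $x^*$.

If $(p,w)$ solves (1.2), then $p$ solves $\mathrm{AP}(p,w,r)$ for every $r>0$. Lemma 2.3(b) therefore gives $\|p-x^*\|\le\theta\|p-x^*\|$ for all $p\in\Omega$. So $\Omega=\Gamma=\{x^*\}$ and $x^*=P_\Gamma f(x^*)$. The same lemma gives $\|u_n-x^*\|\le\theta\|x_n-x^*\|$, whence

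$$\|x_{n+1}-x^*\|\le\alpha_nD+\theta\|x_n-x^*\|.\tag{3.5}$$

The finite number $\ell=\limsup\|x_n-x^*\|$ thus satisfies $\ell\le\theta\ell$. Hence $x_n\to x^*$ and $u_n\to x^*$.

For $\{w_n\}$ we use a summation argument, as in [5, (3.23)–(3.28)]. Put $d_n=\|x_{n+1}-x_n\|$, and let $z_n$ solve $\mathrm{AP}(x_{n+1},w_{n+1},r_n)$. The two parts of Lemma 2.3 give

$$\|u_{n+1}-u_n\|\le\|u_{n+1}-z_n\|+\|z_n-u_n\|\le\frac D\rho|r_{n+1}-r_n|+\theta d_n.\tag{3.6}$$

From (3.1),

$$\begin{aligned}
x_{n+2}-x_{n+1}={}&\alpha_n[f(x_{n+1})-f(x_n)]+(1-\alpha_n)[S_{n+1}(u_{n+1})-S_n(u_n)]\\
&+(\alpha_{n+1}-\alpha_n)[f(x_{n+1})-S_{n+1}(u_{n+1})].
\end{aligned}$$

The second bracket has norm at most $\varepsilon_n+\|u_{n+1}-u_n\|$. By (3.6),

$$d_{n+1}\le\theta d_n+c_n,\qquad c_n=(1-\alpha_n)\varepsilon_n+D|\alpha_{n+1}-\alpha_n|+\frac D\rho|r_{n+1}-r_n|.\tag{3.7}$$

Summing (3.7) and using (C1)–(C3), we obtain, for every $N$,

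$$(1-\theta)\sum_{n=1}^Nd_n\le d_1+\sum_{n=1}^\infty c_n<\infty.$$

Since $\|w_{n+1}-w_n\|\le2Ld_n$, the sequence $\{w_n\}$ converges to some $w^*$. Finally, $\operatorname{dist}(w_n,T(x^*))\le L\|x_n-x^*\|\to0$ and $T(x^*)$ is closed, so $w^*\in T(x^*)$. □

**Remark 3.5.** The hypotheses of Theorem 3.4 do not force $C$ to be a point. Take $H=\mathbb R$, $C=[0,1]$, and

$$T(x)=\{x\},\quad\Phi(w,u,v)=w(v-u),\quad\varphi=0,\quad\kappa(x)=x^2/2,\quad\eta(x,y)=x-y,\quad T_n=I.$$

The conditions of Section 2 hold with $\lambda=\mu=\nu=1$. Moreover, $\Gamma=\{0\}$ and $\varepsilon_n=0$. The solution of $\mathrm{AP}(x,x,r)$ is $tx$, where $t=\max\{1-r,0\}$. The left side of (Φ4)₀ equals $-t(x-y)^2$, which is at most $-(tx-ty)^2$. So (Φ4)₀ holds with $\gamma=1$ for every choice of $\{r_n\}$.

We close with the two special cases considered in [5, Corollaries 3.4 and 3.5].

**Corollary 3.6.** *Assume the conditions of Section 2, and either* (Φ4) *or* (Φ4)₀.

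(a) *Let $T:C\to H$ be single-valued and Lipschitz, let $\Gamma\ne\emptyset$, and assume* (C1)–(C3). *Then the sequences $\{x_n\}$ and $\{u_n\}$ defined by the first two lines of* (3.1), *with $w_n=T(x_n)$, converge strongly to the unique point of $\Gamma$.*

(b) *Let $T$ be $\mathscr H$-Lipschitz, let $\Omega\ne\emptyset$, and assume* (C1) *and* (C2). *If $S_n$ is replaced by $I$ in* (3.1), *then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique point $x^*$ of $\Omega$, and $\{w_n\}$ converges strongly to a point of $T(x^*)$.*

*Proof.* In (a), the last line of (3.1) holds automatically. In (b), take $T_n=I$, so that $S_n=I$ and $\varepsilon_n=0$. In both cases, apply Theorem 3.2 or Theorem 3.4. □

## References

[1] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, no. 1, pp. 46–55, 2000.

[2] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, no. 1, pp. 506–515, 2007.

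[3] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Viscosity approximation methods for generalized equilibrium problems and fixed point problems," *Journal of Global Optimization*, vol. 43, no. 4, pp. 487–502, 2009.

[4] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[5] W.-Y. Zeng, N.-J. Huang, and C.-W. Zhao, "Viscosity approximation methods for generalized mixed equilibrium problems and fixed points of a sequence of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2008, Article ID 714939, 15 pages, 2008.

[6] D. R. Sahu, N.-C. Wong, and J.-C. Yao, "On convergence analysis of an iterative algorithm for finding common solution of generalized mixed equilibrium problems and fixed point problems," *Mathematical Inequalities & Applications*, as cited in [5].

[7] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, no. 2, pp. 387–404, 2001.

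[8] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," arXiv:0909.4291, 2009.

[9] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, The Netherlands, 1973.

[10] K. Fan, "A minimax inequality and applications," in *Inequalities III*, O. Shisha, Ed., pp. 103–113, Academic Press, New York, NY, USA, 1972.
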